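# Dichotomies for Interval Probabilities in Influence Diagrams with Partially Ordered Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson and Marinescu gave axioms under which influence diagrams with partially ordered utilities can be solved, up to convex closure, by variable elimination. They left open whether interval probabilities can be supported. We study this question for the formalisms satisfying their axioms, letting each row of each probability table range over its own set of distributions. The task is to guarantee a given expected utility.

For deterministic policies we classify every formalism. If addition of utilities is the greatest lower bound, the imprecision can be removed exactly. Otherwise the task is NEXP-hard.

For mixed policies, which correspond to convex closure, we classify every formalism with Archimedean (for example, real) probabilities or totally ordered utilities. If addition is idempotent and non-compensatory, a two-pass elimination algorithm uses polynomially many operations, for fixed width, domain size and set of table entries. Otherwise the task is EXP-hard.

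Both lower bounds hold with one decision, bounded domains and width two, and they rule out polynomial time unconditionally. They apply to every example formalism of Wilson and Marinescu.

*Keywords:* Influence diagrams, imprecise probability, variable elimination, partial orders, utility, computational complexity

## 1. Introduction

An influence diagram describes a decision problem by small probability and utility tables. Its computational appeal is that variables can be eliminated one at a time, so that the cost depends on the width of the diagram and not on the number of policies.

Wilson and Marinescu [1] isolated algebraic properties that make this method correct, even when utility values are only partially ordered. Their framework includes interval-valued utility, multi-objective utility and order of magnitude reasoning. It returns the maximal expected utilities up to an equivalence relation, under which a set is identified with its convex closure.

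A decision maker who cannot state exact utilities is unlikely to have exact probabilities. Whether the framework extends to interval probabilities is left open in [1, Section 10]. Existing methods for such diagrams either give outer approximations [8, 9] or rely on global optimization [10, 11]. We show that the answer depends on simple properties of the addition of utility values.

### 1.1. Contributions

We ask whether some policy, or some mixture of policies, achieves a given expected utility whichever permitted distribution is used in each row of each table.

- For policies, we prove a dichotomy covering all formalisms of the framework. Either the formalism is purely pessimistic, and every imprecise diagram reduces to a precise one, or the problem is NEXP-hard at width two (Theorem 1).
- For mixtures, we prove a dichotomy covering all formalisms with Archimedean probabilities or totally ordered utilities. Either variable elimination needs polynomially many operations, for fixed width, domain size and set of table entries, or the problem is EXP-hard at width two (Theorem 2).
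- With real probabilities and non-idempotent utilities, both lower bounds hold for arbitrarily narrow intervals (Proposition 1).
- With standard utilities, we determine the exact complexity. In particular, deciding whether an initial choice belongs to an undominated policy is $\Sigma_2^{\mathrm{EXP}}$-complete (Theorem 3).

The two dichotomies have different boundaries. For some formalisms the problem is polynomial for mixtures and NEXP-hard for policies. There, working up to convex closure is what makes efficient computation possible.

### 1.2. Outline of the Article

Section 2 gives definitions and Section 3 states the classification. Section 4 develops the algorithms and Section 5 proves the lower bounds. Section 6 treats real probabilities. Section 7 discusses related work and Section 8 concludes. The Appendix contains an encoding of Turing machine computations.

## 2. Preliminaries

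### 2.1. Some Notation

A *formalism* $\mathfrak U=(Q,U,\succeq)$ is an uncertainty-utility values structure respecting a partial order, in the sense of [1]. Explicitly:

- $Q$ is a commutative semiring with $0\ne1$, in which non-zero elements have inverses and $p+q=0$ implies $p=q=0$.
- $U$ is a commutative monoid $(U,+,0)$ with a multiplication by elements of $Q$ such that $1u=u$, $0u=0$, $p(qu)=(pq)u$, $q(u+v)=qu+qv$ and $(p+q)u=pu+qu$.
- $\succeq$ is a partial order on $U$ such that $u\succeq v$ implies $u+w\succeq v+w$ and $qu\succeq qv$.

A positive integer $n$ also denotes $1+\dots+1\in Q$, which is invertible. A *distribution* is a finite family of elements of $Q$ with sum $1$. Convex combinations use such weights.

### 2.2. Imprecise Influence Diagrams

We use influence diagrams with the no-forgetting condition. A *legal sequence* $Y_1,\dots,Y_n$ orders the variables so that each decision is preceded by exactly its parents. A *policy* assigns a value to each decision as a function of its parents. A *configuration* $\omega$ assigns values to all variables.

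Join two variables if they occur together in a probability or utility function. Remove $Y_n,\dots,Y_1$ in turn, each time joining the neighbours of the removed variable. The *width* is the largest number of neighbours met. Informational arcs thus fix the order but add no edges. A legal sequence is supplied with each diagram.

**Definition 1 (imprecise diagram).** An *imprecise diagram* has utility functions $\mathbf U_j$ with values in $U$. For each chance variable and each assignment to its parents (a *row*), it has a finite non-empty list of distributions. An *extreme model* selects one member of each list. A *model* selects a convex combination from each list.

This is the usual separately specified semantics of credal networks under strong independence [2]. For real interval probabilities, a list consists of the vertices of the polytope defined by the intervals. A binary variable with list $\{(1,0),(0,1)\}$ is called *vacuous*.

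Let $P_\theta(\omega)$ be the product of the probabilities that model $\theta$ assigns to the chance values in $\omega$. Then
$$EU_\pi(\theta)=\sum_{\omega\text{ consistent with }\pi}P_\theta(\omega)\sum_j\mathbf U_j(\omega).$$
A *mixture* $\sigma$ is a distribution $(q_\pi)$ on policies, and $EU_\sigma(\theta)=\sum_\pi q_\pi EU_\pi(\theta)$. We regard policies as special mixtures.

**Lemma 1.** *For each model $\theta$ there is a distribution $(\lambda_\eta)$ on extreme models such that $EU_\sigma(\theta)=\sum_\eta\lambda_\eta EU_\sigma(\eta)$ for all $\sigma$.*

*Proof.* Let $\lambda_\eta$ be the product, over all rows, of the weight that $\theta$ gives to the member selected by $\eta$. A configuration uses each row at most once, and the weights of every unused row sum to $1$. Hence $P_\theta(\omega)=\sum_\eta\lambda_\eta P_\eta(\omega)$. □

We use the following facts about precise diagrams with totally ordered utilities [1, Theorems 1–3, Propositions 2 and 11]. Put $\Theta_n(\omega)=P(\omega)\sum_j\mathbf U_j(\omega)$. Obtain $\Theta_{i-1}$ from $\Theta_i$ by summing over $Y_i$ if it is a chance variable, and maximizing if it is a decision. Then $\Theta_0$ is the maximum expected utility.

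Bucket elimination computes collections $\Phi_i$ of probability functions and $\Psi_i$ of utility functions with
$$\Theta_i=\Big(\prod\Phi_i\Big)\Big(\sum\Psi_i\Big).\tag{1}$$
Each step works only with $Y_i$ and its current neighbours. A chance step replaces the probability functions involving $Y_i$ by the marginal of their product. A decision step leaves unchanged the values of the probability functions, and the utility functions not involving $Y_i$.

### 2.3. The Guarantee Problems

We say that $\sigma$ *guarantees* $t\in U$ if $EU_\sigma(\theta)\succeq t$ for every model $\theta$. By Lemma 1, it suffices to consider extreme models. Given an imprecise diagram and $t$, we study two problems.

- **Guarantee:** does some policy guarantee $t$?
- **Mixed Guarantee:** does some mixture guarantee $t$?

These correspond to two ways of extending [1]. There, two sets are equivalent if every convex combination from either set lies below a convex combination from the other. If policies are summarized by real intervals of expected utility, the equivalence class determines the best lower endpoint, and so answers Guarantee. If policies are represented by the vectors $(EU_\pi(\theta))_\theta$, ordered pointwise, the equivalence class answers Mixed Guarantee.

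**Example 1.** Oil lies under exactly one of two plots, and its location is vacuous. A wildcatter sees a fair coin, drills one plot, and receives $1$ on finding oil. Following the coin guarantees $1/2$. Eliminating the location by taking the worst case separately for each decision gives $0$. The error arises because the same unknown distribution must serve after both outcomes of the coin.

## 3. Classifying the Formalisms

### 3.1. The Dichotomies

**Definition 2.** A formalism is

- *pessimistic* if $u+v$ is always the greatest lower bound of $u$ and $v$;
- *idempotent* if $u+u=u$ for all $u$;
- *non-compensatory* if $t+b+c\succeq t$ always implies $t+b\succeq t$.

A *persistent compensation* is a triple $t,b,c$ with $t+b+c\succeq t$ and $t+qb\not\succeq t$ for all $q\neq0$. We call $Q$ *Archimedean* if for every $q$ there are $r\in Q$ and a positive integer $n$ with $q+r=n$.

Real and Boolean probabilities are Archimedean, while order of magnitude probabilities are not.

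Our lower bounds use *elementary* diagrams. These have one decision, one utility function, width two, and domain sizes bounded by an absolute constant. Their only imprecise variables are vacuous and have no parents. Without informational arcs, their graphs are polytrees. For each formalism, the reduction uses one fixed threshold and finitely many fixed table entries, so no assumption about the encoding of $\mathfrak U$ is needed.

**Theorem 1 (policies).** *Let $\mathfrak U$ be any formalism.*

*(a) Suppose $\mathfrak U$ is pessimistic, and let $\bar\theta$ be the model that averages each list uniformly. Then, for every mixture $\sigma$, $EU_\sigma(\bar\theta)$ is the greatest lower bound of $EU_\sigma(\theta)$ over all models.*

*(b) Otherwise, Guarantee is NEXP-hard on elementary diagrams.*

In case (a), the algorithms of [1] can be applied unchanged to the precise diagram $\bar\theta$.

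**Theorem 2 (mixtures).** *Suppose that $Q$ is Archimedean or that $\succeq$ is total.*

*(a) Suppose $\mathfrak U$ is idempotent and non-compensatory. Fix bounds on width and domain size, and a finite set of permitted table entries. Then variable elimination decides Mixed Guarantee in polynomially many steps, counting each operation or comparison in $\mathfrak U$ as one step.*

*(b) Otherwise, Mixed Guarantee is EXP-hard on elementary diagrams.*

*The conclusion of (b) also holds, with no assumption on $Q$ or $\succeq$, whenever $\mathfrak U$ is not idempotent or has a persistent compensation.*

By the time hierarchy theorem, neither case (b) admits a polynomial-time algorithm.

### 3.2. Example Formalisms

In the table, "polynomial" has the meaning given in Theorem 2(a).

| Utility values | Guarantee | Mixed Guarantee |
|---|---|---|
| Order of magnitude, costs only | polynomial | polynomial |
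| Order of magnitude, rewards only | NEXP-hard | polynomial |
| Worst cost and best reward | NEXP-hard | polynomial |
| Order of magnitude with both signs, full or simplified | NEXP-hard | EXP-hard |
| Real, interval-valued, multi-objective or multi-agent | NEXP-hard | EXP-hard |

In the first row addition is minimum, and in the second it is maximum. In the third, $U=(-\infty,0]\times[0,\infty)$ has the Pareto order, addition is $(\min,\max)$, and positive real probabilities act as the identity.

The last two rows contain all the examples of [1, Section 3.2]. In the notation used there, the fourth row has the persistent compensation $t=0$, $b=\langle-,0\rangle$, $c=\langle+,-1\rangle$. The formalisms in the fifth row are not idempotent.

## 4. Elimination of Variables

### 4.1. Pessimistic Formalisms

**Lemma 2.** *In an idempotent formalism:*

*(i) $nu=n^{-1}u=u$ for every positive integer $n$;*

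*(ii) if $q+r=n$, then $u+qu=u$;*

*(iii) if $Q$ is Archimedean, then $qu=u$ for all $q\ne0$.*

*Proof.* Part (i) is immediate. For (ii), $u=qu+ru$, and adding $qu$ changes nothing. For (iii), part (ii) gives $u+qu=u$ and $u+q^{-1}u=u$. Multiplying the second equation by $q$ gives $qu+u=qu$. □

*Proof of Theorem 1(a).* A pessimistic formalism is idempotent. Let $M$ be the number of extreme models. For $\bar\theta$, all weights in the proof of Lemma 1 equal $M^{-1}$. Thus $EU_\sigma(\bar\theta)=\sum_\eta EU_\sigma(\eta)$ by Lemma 2(i). This is the greatest lower bound over extreme models, and hence, by Lemma 1, over all models. □

### 4.2. The First Pass: Safe Decisions

For the rest of Section 4, assume the hypotheses of Theorem 2(a) and fix $t$. Call $u$ *tolerable* if $t+u\succeq t$. Zero is tolerable, and so is every $u\succeq t$. A sum is tolerable exactly when all its terms are: one direction follows from monotonicity, and the other is the non-compensatory property.

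If $\succeq$ is total, the non-compensatory property at threshold $0$ gives
$$u\prec0\quad\Longrightarrow\quad u+v\prec0\ \text{ for all }v.\tag{2}$$

Until the end of Lemma 5, assume one of the following:

- **(A)** $Q$ is Archimedean;
- **(B)** $\succeq$ is total and $t\succ0$.

In case (B), (2) shows that the tolerable values are those with $u\succeq0$. In both cases, for $q\neq0$, the value $qu$ is tolerable if and only if $u$ is.

A configuration is *possible* if it has non-zero probability in some extreme model. It is *bad* if some utility function takes an intolerable value on it. A policy is *safe* if no possible bad configuration is consistent with it. By the preceding observations, $\pi$ is safe exactly when $EU_\pi(\theta)$ is tolerable for every extreme $\theta$. Define
$$W(\theta)=\sum_{\pi\text{ safe}}EU_\pi(\theta).$$

**Lemma 3.** *Some mixture guarantees $t$ if and only if a safe policy exists and $W(\theta)\succeq t$ for every extreme $\theta$.*

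*Proof.* The uniform mixture of the safe policies has value $W(\theta)$, by Lemma 2(i). This proves sufficiency.

Suppose $\sigma$ guarantees $t$. Its values are tolerable, so every policy of non-zero weight is safe. Lemma 2(ii) then gives $W(\theta)=W(\theta)+EU_\sigma(\theta)$. Since $W(\theta)$ is tolerable, $W(\theta)\succeq W(\theta)+t\succeq t$. □

There can be doubly exponentially many safe policies, but their union has a local description.

**Lemma 4.** *One pass of bucket elimination decides whether a safe policy exists. If so, it produces a $\{0,1\}$-valued table $s_D$ for each decision $D$, involving only $D$ and its neighbours at elimination, with the following property. A possible configuration $\omega$ is consistent with some safe policy if and only if $s_D(\omega)=1$ for all $D$.*

*Proof.* Form a precise diagram with Boolean probabilities and utility values $\{-1,0\}$, where addition of utilities is minimum. A probability entry is $1$ if some member of the corresponding list is non-zero there. A utility entry is $-1$ if the original entry is intolerable.

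Then $\Theta_n(\omega)=-1$ exactly for possible bad configurations. A safe policy therefore exists if and only if $\Theta_0=0$. Assume this holds. For $D=Y_i$, let $s_D=1$ exactly where all functions in $\Psi_i$ involving $D$ are zero.

Fix a possible $\omega$. By downward induction on $i$, every function in $\Phi_i$ equals $1$ at $\omega$. So, by (1), $\Theta_i(\omega)=0$ exactly when every function in $\Psi_i$ is zero at $\omega$.

If $\pi$ is safe, downward induction shows that $\Theta_i$ is zero on every prefix consistent with $\pi$. If $\omega$ is consistent with $\pi$, it follows that all $s_D(\omega)=1$.

Conversely, suppose all $s_D(\omega)=1$. We show by upward induction that $\Theta_i(\omega)=0$. At a chance step this holds because $\Theta_{i-1}$ is a minimum. At a decision step, the functions in $\Psi_i$ not involving $Y_i$ belong to $\Psi_{i-1}$, and the others vanish because $s_{Y_i}(\omega)=1$.

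Now let $\pi$ follow $\omega$ on prefixes of $\omega$, and maximize the relevant $\Theta_i$ elsewhere. Every prefix consistent with $\pi$ has value zero, so $\pi$ is safe. □

### 4.3. The Second Pass: Sets of Tables

Assume that a safe policy exists. Let $g_1,\dots,g_k$ be the permitted utility entries, and let $n_h(\omega)$ count the utility functions equal to $g_h$ at $\omega$. By idempotence, it does not matter how many safe policies share a configuration. Lemma 4 therefore gives
$$W(\theta)=\sum_{h=1}^k m_h(\theta)g_h,\qquad m_h(\theta)=\sum_\omega P_\theta(\omega)\,n_h(\omega)\prod_Ds_D(\omega).\tag{3}$$
Here $m_h(\theta)=0$ whenever $g_h$ is intolerable.

Define an equivalence relation on $Q$. In case (A), let $p\sim q$ if both are zero or both are non-zero. In case (B), let $p\sim q$ if $pt=qt$.

**Lemma 5.** *Addition and multiplication respect $\sim$, and $p+q$ is always equivalent to $p$ or to $q$. Whether $W(\theta)\succeq t$ depends only on the classes of the coefficients $m_h(\theta)$.*

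*Proof.* Case (A) follows from the axioms for $Q$ and Lemma 2(iii).

In case (B), the operations respect $\sim$ by distributivity and commutativity. If $0\preceq u\preceq v$, then $v\preceq u+v\preceq v+v=v$. So addition of non-negative values is maximum, and $(p+q)t$ equals $pt$ or $qt$.

It also follows that $W(\theta)\succeq t$ exactly when, for some $h$, $m_h(\theta)\neq0$ and $g_h\succeq m_h(\theta)^{-1}t$. Only zero is equivalent to zero. If $pt=qt$ with $p,q\neq0$, multiplication by $(pq)^{-1}$ gives $q^{-1}t=p^{-1}t$. The condition thus depends only on the classes. □

*Proof of Theorem 2(a).* First assume (A) or (B). Run the first pass, and answer no if there is no safe policy.

Let $\tilde Q=Q/{\sim}$. We compute in the commutative semiring $\tilde Q\times\tilde Q^k$, with componentwise addition and multiplication
$$(p,m)(p',m')=(pp',\,pm'+p'm).$$
Represent a probability entry $p$ by $(p,0)$, an entry $s$ of $s_D$ by $(s,0)$, and a utility entry $g_h$ by $(1,e_h)$, where $e_h$ is a unit vector. For fixed $\theta$, multiply these tables and sum out all variables, including the decisions. The second component of the result consists of the classes of the $m_h(\theta)$. The given elimination order does this without increasing the width.

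To treat all $\theta$ together, associate with each chance variable the set of all its extreme tables. Every other input table gives a singleton set. Multiply two sets by forming all pairwise products, and marginalize a set memberwise, removing duplicates each time. Each input set is used once, so two sets being multiplied depend on disjoint choices. By induction, the final set contains exactly the results for the extreme models. Lemmas 3 and 5 then decide the problem.

It remains to bound the sets. Suppose there are $r$ permitted probability entries, the width is at most $w$, and domains have size at most $d$. Every coordinate computed is a sum of products of at most $n$ such entries. By Lemma 5 it is equivalent to zero or to one such product, which leaves at most $(n+1)^r+1$ classes. Each set therefore contains at most
$$\big((n+1)^r+1\big)^{(k+1)d^{w+1}}$$
tables, a polynomial in $n$. In case (A) there are only two classes, so the sets have constant size, even with unrestricted probability entries.

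The remaining case is that $\succeq$ is total and $t\preceq0$. Put $u^-=\min(u,0)$. This map preserves scalar multiplication, and it clearly preserves sums of values of the same sign. Suppose $u\prec0\preceq v$, and let $z=u+v$. Then $z\succeq u$, while (2) gives $z=z+u\preceq u$. So $z=u$, and the map preserves all sums.

Its image $\{u:u\preceq0\}$ is a pessimistic formalism, and $u\succeq t$ holds exactly when $u^-\succeq t$. Apply the map to the utility tables and use Theorem 1(a). In the resulting precise, totally ordered diagram, no mixture exceeds the best policy, whose value is computed by bucket elimination. □

## 5. Lower Bounds

### 5.1. Constraint Systems

A *constraint system* over a finite alphabet $\Sigma$ specifies a relation $R(x,y)\subseteq\Sigma^2$ for every $x,y\in\{0,1\}^\ell$. A *solution* is a pair of functions $f,g:\{0,1\}^\ell\to\Sigma$ with $(f(x),g(y))\in R(x,y)$ for all $x,y$.

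An *arc-consistent family* consists of non-empty sets $F(x),G(y)\subseteq\Sigma$ with the following property. For all $x,y$, each member of $F(x)$ is related by $R(x,y)$ to a member of $G(y)$, and vice versa. A family of singletons is the same as a solution.

The system is presented by a *scanner*. This is a deterministic finite automaton whose transitions may depend on the position. It reads $x_1,y_1,\dots,x_\ell,y_\ell$, and its final state determines $R(x,y)$.

**Lemma 6.** *For every $L\in\mathrm{NEXP}$, inputs can be mapped in polynomial time to scanners, with alphabet and state set depending only on $L$, so that an input is in $L$ if and only if its system has a solution. If $L\in\mathrm{EXP}$, one can also ensure that inputs outside $L$ give systems with no arc-consistent family.*

The proof is in the Appendix. We apply the lemma to fixed complete languages, so the sizes of the alphabets and state sets are absolute constants.

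### 5.2. From Scanners to Diagrams

Take unobserved vacuous variables $Z_1,\dots,Z_{2\ell}$. Their odd positions spell $x$ and their even positions spell $y$.

The observed variables form a chain $S_0,\dots,S_{2\ell}$. A value of $S_i$ consists of a *branch* in $\{0,1,2\}$, a scanner state and a bit. At $S_0$, each branch has probability $3^{-1}$, the scanner is in its initial state, and the bit is $0$. For $i\geq1$, $S_i$ is the following function of $S_{i-1}$ and $Z_i$. The branch never changes.

- Branch 0 records $Z_i$ and advances the scanner.
- Branch 1 records $Z_i$ for odd $i$, and $0$ for even $i$.
- Branch 2 records $Z_i$ for even $i$, and $0$ for odd $i$.

Branches 1 and 2 leave the scanner in its initial state.

The decision $D$ has domain $\Sigma^2$ and observes all the $S_i$. It sees $(x,y)$ on branch 0, only $x$ on branch 1, and only $y$ on branch 2. On branch $j\in\{1,2\}$ we use only its $j$th coordinate. A policy therefore determines functions
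$$\pi_0(x,y)\in\Sigma^2,\qquad f(x)\in\Sigma,\qquad g(y)\in\Sigma,$$
and every such triple arises.

Finally, an unobserved variable $K$ specifies a *test* $(j,\alpha,e)\in\{1,2\}\times\Sigma\times\{0,1\}$. It is the end of a chain that collects a constant number of further vacuous bits, one at a time. One bit is $e$, and the others determine $(j,\alpha)$ by a fixed surjection. An extreme model thus selects $x$, $y$ and a test.

For a policy and an extreme model, define two bits.

- $A=1$ if $\pi_0(x,y)$ belongs to $R(x,y)$ and has $j$th coordinate $\alpha$.
- $B=1$ if the answer on branch $j$, namely $f(x)$ or $g(y)$, equals $\alpha$.

Choose $u_0,u_1,v_0,v_1,t\in U$ with
$$u_0+v_0\succeq t,\qquad u_1+v_1\succeq t.\tag{4}$$
If $e=0$, branch 0 pays $u_A$ and branch $j$ pays $v_B$. If $e=1$, branch 0 pays $v_A$ and branch $j$ pays $u_B$. The remaining branch pays $0$.

The payment is a function of $(S_{2\ell},D,K)$. Let the utility be $3$ times the payment. The expected utility is then
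$$u_A+v_B\quad(e=0),\qquad u_B+v_A\quad(e=1).\tag{5}$$

The diagram is elementary. To check the width, eliminate the vacuous variables, then the chain ending in $K$ from its beginning, then $D$, and finally $S_{2\ell},\dots,S_0$. No variable has more than two neighbours when removed.

If $(f,g)$ is a solution, put $\pi_0(x,y)=(f(x),g(y))$. Then $A=B$ for every test, so this policy guarantees $t$ by (4).

### 5.3. From Mixtures to Arc Consistency

For the converse we must decide which weights count. Neither subtraction nor an order on $Q$ is available.

Call $\mathcal N\subseteq Q$ a *null set* if $0\in\mathcal N$, $1\notin\mathcal N$, and $p+q\in\mathcal N$ holds exactly when both $p,q\in\mathcal N$. For example, $\{0\}$ is a null set.

Given a mixture, $x$, $y$, $j$ and $\alpha$, let $p$ be the total weight of policies with $A=1$, and let $q$ be the total weight of those with $B=1$. Write $\bar p$ and $\bar q$ for the weights of the remaining policies. The mixture is *$\mathcal N$-consistent* if we always have $p\in\mathcal N\iff q\in\mathcal N$.

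**Lemma 7.** *An $\mathcal N$-consistent mixture yields an arc-consistent family. An $\mathcal N$-consistent policy yields a solution.*

*Proof.* Let $F(x)$ contain $\alpha$ when the event $f(x)=\alpha$ has weight outside $\mathcal N$. Define $G(y)$ likewise. These sets are non-empty because the weights sum to $1$.

Let $\alpha\in F(x)$ and fix $y$. By consistency, the event that $\pi_0(x,y)$ belongs to $R(x,y)$ and begins with $\alpha$ has non-null weight. Split this event by the second coordinate. Some pair $(\alpha,\beta)\in R(x,y)$ must have non-null weight.

The larger event that $\pi_0(x,y)$ belongs to $R(x,y)$ and ends with $\beta$ then has non-null weight too. Consistency gives $\beta\in G(y)$. The other direction is symmetric. For a single policy, all the sets are singletons. □

**Lemma 8.** *If $w+w\ne w$, then $\mathcal N_w=\{q:(2+q)w=2w\}$ is a null set.*

*Proof.* The set contains $0$ and is closed under addition. If $3w=2w$, then $4w=3w=2w$, and division by $2$ gives $2w=w$. Hence $1\notin\mathcal N_w$.

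Suppose $(2+p+q)w=2w$. If $p+q=0$, both terms are zero. Otherwise, multiply the equation by $p$ and add $2qw$ to obtain
$$(p+q)(2+p)w=(p+q)2w.$$
Dividing by $p+q$ shows that $p\in\mathcal N_w$. The same holds for $q$. □

### 5.4. Proofs of the Lower Bounds

*Proof of Theorem 1(b).* We first find values satisfying (4) with $u_1+v_0\not\succeq t$. Suppose there are none. Taking $u_1=v_0=a$, $u_0=v_1=b$ and $t=a+b$ gives
$$a+a\succeq a+b\qquad\text{for all }a,b.$$
With $a=0$, this says that every value is at most $0$. Hence $a+b$ is a lower bound of $a$ and $b$. With $b=0$, it gives $a+a\succeq a$, so addition is idempotent. If $s\preceq a,b$, then $s=s+s\preceq a+b$. Thus $\mathfrak U$ is pessimistic, a contradiction.

Use such values in Section 5.2, with a NEXP-complete language. If $A\ne B$ for some $x,y,j,\alpha$, one of the two values in (5) is $u_1+v_0$. A policy guaranteeing $t$ is therefore $\{0\}$-consistent, and Lemma 7 gives a solution. The converse was shown in Section 5.2. □

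*Proof of Theorem 2(b) and the final assertion.* Apply Lemma 6 to an EXP-complete language. By Lemma 7, it suffices to choose values satisfying (4), and a null set $\mathcal N$, so that every mixture guaranteeing $t$ is $\mathcal N$-consistent.

*Case 1: some $w$ has $w+w\ne w$.* Take $u_0=v_1=t=w$ and $u_1=v_0=0$. By (5), a mixture guaranteeing $t$ satisfies
$$a:=(\bar p+q)w\succeq w,\qquad a':=(\bar q+p)w\succeq w.$$
Since $a+a'=2w$,
$$2w\preceq a+w\preceq a+a'=2w.$$
Antisymmetry gives $a+w=2w$. Adding $pw$ yields $(2+q)w=(2+p)w$. The mixture is therefore $\mathcal N_w$-consistent.

*Case 2: there is a persistent compensation $t,b,c$.* Take $u_0=t$, $u_1=t+b$, $v_0=0$ and $v_1=c$. The two expected utilities are
$$t+pb+qc\qquad\text{and}\qquad t+qb+pc.$$
If exactly one of $p,q$ is zero, one of these fails to be at least $t$. A mixture guaranteeing $t$ is therefore $\{0\}$-consistent.

These two cases prove the final assertion of the theorem. To finish (b), suppose $\mathfrak U$ is idempotent, $t+b+c\succeq t$ and $t+b\not\succeq t$. If $Q$ is Archimedean, this triple is a persistent compensation by Lemma 2(iii).

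If $\succeq$ is total, then $t+b\prec t$, so $b\prec0$. Were $b+c\preceq0$, we would have $b+c=b+(b+c)\preceq b$, and hence $t+b+c\prec t$. Thus $b+c\succ0$. Since $qb\prec0$ for all $q\ne0$, the triple $0,b,c$ is a persistent compensation. □

## 6. Real-Valued Probabilities

### 6.1. Narrow Intervals

The construction uses complete ignorance about some variables. With real probabilities and non-idempotent utilities, any positive amount of imprecision suffices.

**Proposition 1.** *Let $Q$ be the non-negative reals, let $\mathfrak U$ be non-idempotent, and fix $0<\delta\le\frac12$. Guarantee remains NEXP-hard, and Mixed Guarantee remains EXP-hard, when every vacuous variable of an elementary diagram is given the interval $[\frac12-\delta,\frac12+\delta]$.*

*Proof.* Use the values of Case 1 above. By Lemmas 6 and 7, they give both lower bounds for vacuous variables. We show that narrowing the intervals does not change which mixtures guarantee $w$. Clearly no guarantee is lost.

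Write $EU_\sigma=E(z)w$, where $z$ lists the probabilities of the imprecise variables. The real polynomial $E$ is affine in each coordinate. At vertices of the unit cube differing only in the test bit $e$, its values sum to $2$. Hence $E$ equals $1$ at the centre.

Suppose $\sigma$ guarantees $w$ on the smaller box. The values $E_1,\dots,E_M$ at its corners have average $1$, and each $E_iw\succeq w$. Therefore
$$Mw\preceq(E_i+M-1)w\preceq\sum_jE_jw=Mw.$$
So $\lambda=(E_i+M-1)/M>0$ satisfies $\lambda w=w$.

If $\lambda\ne1$, some integer power $\mu>2$ of $\lambda$ also fixes $w$. As $2$ is a convex combination of $1$ and $\mu$, this gives $2w=w$, a contradiction. Thus every $E_i=1$. Being affine in each coordinate, $E$ is identically $1$, so $\sigma$ guarantees $w$ on the whole cube. □

### 6.2. Maximal Policies

With real utilities, imprecision itself partially orders the policies. Following Walley [3], say that $\pi'$ *dominates* $\pi$ if $EU_{\pi'}(\theta)>EU_\pi(\theta)$ for every model. A policy is *maximal* if no policy dominates it. The problem **Maximal Decision** asks whether a given value of a parentless first decision is chosen by some maximal policy.

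The class $\Sigma_2^{\mathrm{EXP}}$ consists of the languages defined by an existential and then a universal quantifier over exponentially long strings, followed by an exponential-time test. Here exponential means $2^{\mathrm{poly}(n)}$.

**Theorem 3.** *For diagrams with rational interval probabilities and rational utilities, Guarantee is NEXP-complete, Mixed Guarantee is EXP-complete, and Maximal Decision is $\Sigma_2^{\mathrm{EXP}}$-complete. Hardness holds with width two, bounded domains and at most two decisions.*

*Proof.* Policies have exponential-size descriptions. The extreme models can be listed, and any policy evaluated on all of them, in exponential time. By Lemma 1, this gives the upper bounds for Guarantee and Maximal Decision.

For Mixed Guarantee, let an opponent secretly select an extreme model before the diagram is played. This is a two-person zero-sum game with perfect recall and a tree of exponential size. The value of such a game can be computed in time polynomial in the size of its tree [4].

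Only the hardness of Maximal Decision remains. Take a $\Sigma_2^{\mathrm{EXP}}$-complete language and the system with two witness strings from the Appendix. Its solutions are the accepting computations of a machine. The input is in the language exactly when some first witness occurs in no accepting computation.

For $\alpha\in\Sigma$, let $\operatorname{bit}(\alpha)$ be the first-witness bit of its middle cell, or $0$ for the boundary symbol. Any function $f$ then specifies a first witness, namely the bits $\operatorname{bit}(f(x))$ for $x$ in row 0.

Add a first decision with values *claim* and *challenge*, recorded in $S_0$ and carried along the chain. Add a vacuous bit to $K$ that selects one of two test modes. Arrange the following expected utilities, where brackets denote indicators.

| | Mode 0 | Mode 1 |
|---|---|---|
| claim | $\frac12$ | $[\operatorname{bit}(f(x))=e]$ |
| challenge | value (5), with $u_0=v_1=1$ and $u_1=v_0=0$ | $[\operatorname{bit}(f(x))=e]+\frac12+[x\notin\text{row }0]$ |

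The terms involving $\operatorname{bit}$ are paid on branch 1, and the other new terms on branch 0. The width is still two.

All claiming policies have the same total value over the extreme models, so none dominates another. Now compare a challenging policy with a claiming one.

In mode 0, the challenger does better in every extreme model exactly when $A=B$ always holds. This requires its $(f,g)$ to be a solution, and every solution gives such a policy.

In mode 1, the challenger always does better when $x$ is outside row 0. For $x$ in row 0, it does better for both values of $e$ exactly when the two policies specify the same bit.

A claiming policy is therefore dominated exactly when its witness occurs in an accepting computation. Every witness is specified by some claiming policy. Hence a maximal claiming policy exists if and only if the input is in the language. □

## 7. Related Work

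The axioms, the equivalence relation and the precise elimination algorithm are those of Wilson and Marinescu [1]. Pralet, Verfaillie and Schiex [12] developed an earlier algebraic framework for sequential decisions.

Breese and Fertig [8] and Cabañas et al. [9] propagate bounds through interval-valued diagrams, obtaining outer approximations. Kikuti, Cozman and Filho [10] give optimization methods for several imprecise decision criteria.

The closest complexity results concern credal networks and limited memory diagrams. De Campos and Ji [11] prove NP-completeness of strategy selection at bounded width, and $\mathrm{NP}^{\mathrm{PP}}$-completeness in general, where strategies can be written down in polynomial space. Mauá et al. [7] prove NP-hardness of inference in credal polytrees, using a chain with a uniform ternary root and vacuous binary inputs. Our diagrams contain a chain of that shape. The much higher complexity comes from the decision that observes it.

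In robust Markov decision processes, dynamic programming works when uncertainty can be resolved separately at each state and action [13]. Without such a condition, even policy evaluation is NP-hard [14]; see [15] for a recent classification of discounted problems. Benyamine et al. [16] study which ways of aggregating over uncertain transition probabilities permit dynamic programming. These works use real expected rewards, whereas we classify the underlying algebra of probability and utility.

Several of our tools are borrowed. Propagation of sets of probability-utility tables follows Mauá, de Campos and Zaffalon [5]. Lemma 4 is a factored form of the most permissive strategy in a safety game. Checking a joint answer against separate answers comes from multi-prover proofs [6], and a related device gives NEXP-hardness for decentralized control [17]. Succinct zero-sum games are a known source of EXP-completeness [18]. That arc consistency solves Horn-like constraints is classical [19], and the last step of Lemma 8 adapts a standard semifield argument.

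## 8. Conclusion

We have determined when imprecise probabilities can be added to the framework of Wilson and Marinescu, for policies in every formalism, and for mixtures whenever probabilities are Archimedean or utilities are totally ordered. For every example formalism of that framework, neither guarantee problem has a polynomial-time algorithm, even at width two. For the idempotent, non-compensatory formalisms covered by Theorem 2, convex closure permits exact local computation.

The classification for mixtures leaves one case open: idempotent formalisms with non-Archimedean probabilities, a non-total order and no persistent compensation. Also, our domain bound at width two is constant but large, and it would be useful to know the smallest domains for which the lower bounds hold.

## References

[1] N. Wilson, R. Marinescu, An axiomatic framework for influence diagram computation with partially ordered preferences, International Journal of Approximate Reasoning 125 (2020).

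[2] F. Cozman, Credal networks, Artificial Intelligence 120 (2000) 199–233.

[3] P. Walley, Statistical Reasoning with Imprecise Probabilities, Chapman and Hall, 1991.

[4] D. Koller, N. Megiddo, The complexity of two-person zero-sum games in extensive form, Games and Economic Behavior 4 (1992) 528–552.

[5] D. Mauá, C. de Campos, M. Zaffalon, Solving limited memory influence diagrams, Journal of Artificial Intelligence Research 44 (2012) 97–140.

[6] L. Fortnow, J. Rompel, M. Sipser, On the power of multi-prover interactive protocols, Theoretical Computer Science 134 (1994) 545–557.

[7] D. Mauá, C. de Campos, A. Benavoli, A. Antonucci, On the complexity of strong and epistemic credal networks, in: UAI, 2013, arXiv:1309.6845.

[8] J. Breese, K. Fertig, Decision making with interval influence diagrams, in: UAI, 1990, arXiv:1304.1096.

[9] R. Cabañas, A. Antonucci, A. Cano, M. Gómez-Olmedo, Evaluating interval-valued influence diagrams, International Journal of Approximate Reasoning 80 (2017) 393–411.

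[10] D. Kikuti, F. Cozman, R. Filho, Sequential decision making with partially ordered preferences, Artificial Intelligence 175 (2011) 1346–1365.

[11] C. de Campos, Q. Ji, Strategy selection in influence diagrams using imprecise probabilities, in: UAI, 2008, pp. 121–128.

[12] C. Pralet, G. Verfaillie, T. Schiex, An algebraic graphical model for decision with uncertainties, feasibilities, and utilities, Journal of Artificial Intelligence Research 29 (2007) 421–489.

[13] G. Iyengar, Robust dynamic programming, Mathematics of Operations Research 30 (2005) 257–280.

[14] W. Wiesemann, D. Kuhn, B. Rustem, Robust Markov decision processes, Mathematics of Operations Research 38 (2013) 153–183.

[15] The complete computational complexity of discounted robust Markov decision processes, arXiv:2612.22698, 2026.

[16] A. Benyamine, J. Grand-Clément, M. Petrik, M. Jordan, A. Durmus, Dynamic programming for epistemic uncertainty in Markov decision processes, arXiv:2602.03381, 2026.

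[17] D. Bernstein, R. Givan, N. Immerman, S. Zilberstein, The complexity of decentralized control of Markov decision processes, Mathematics of Operations Research 27 (2002) 819–840.

[18] J. Feigenbaum, D. Koller, P. Shor, A game-theoretic classification of interactive complexity classes, in: Structure in Complexity Theory, 1995.

[19] T. Feder, M. Vardi, The computational structure of monotone monadic SNP and constraint satisfaction, SIAM Journal on Computing 28 (1998) 57–104.

## Appendix: Proof of Lemma 6

**The machine.** Use a deterministic one-tape machine with $\kappa$ additional read-only tracks holding binary witness strings. Membership in the language is expressed as follows.

- For EXP, $\kappa=0$, and the machine accepts.
- For NEXP, $\kappa=1$, and it accepts for some witness.
- For $\Sigma_2^{\mathrm{EXP}}$, $\kappa=2$, and for some first witness it rejects for all second witnesses.

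Place the symbols of an input of length $n$ in cells $2^0,\dots,2^{n-1}$, with markers in cells $0$ and $2^n$ and blanks elsewhere. The head starts in cell $0$. The machine first gathers the input into consecutive cells, which takes $2^{O(n)}$ steps.

Choose $N=2^m$, with $m>n$ polynomial in $n$, so that the machine stays in cells $0,\dots,N-1$ and halts within $N-1$ steps. We may assume that it halts in cell $0$ and then remains unchanged.

Let $\Gamma$ be the set of cell contents, including the machine state when the head is present, together with a boundary symbol $\#$. A fixed function $\Delta:\Gamma^3\to\Gamma$ gives the next content of a cell from its current three-cell window.

**The system.** Let $\Sigma=\Gamma^3$ and $\ell=2m$. An address $x=(r,c)$ consists of a time $r$ (its row) and a cell $c$. Define when $(\alpha,\beta)\in R(x,y)$.

1. If $y=x$, require $\alpha=\beta$. Also require:
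   - $\alpha_1=\#$ if $c=0$, and $\alpha_3=\#$ if $c=N-1$;
   - that $\alpha_2$ is the initial content of cell $c$, with arbitrary witness bits, if $r=0$;
   - that $\alpha_2$ contains the accepting state, if $x=(N-1,0)$.
2. If $y=(r,c+1)$, require $(\alpha_2,\alpha_3)=(\beta_1,\beta_2)$.
3. If $y=(r+1,c)$, require $\beta_2=\Delta(\alpha)$.
4. Otherwise, require nothing.

**The scanner.** Read each number from its least significant bit. Equality, increment by one, and the values $0$ and $N-1$ can all be recognized with constant memory. So can the property that $c$ has exactly one non-zero bit. On meeting that bit, the position-dependent transition stores the corresponding input symbol, marker or blank.

The final state thus determines $R(x,y)$, and also whether $x$ is in row 0. The state set depends only on the machine, and the transitions can be written down in polynomial time.

**Correctness.** The windows of any accepting computation give a solution with $f=g$. Conversely, in any solution, rule 1 gives $f=g$ and an initial row for some witnesses. Rule 2 makes neighbouring windows agree, rule 3 enforces each step, and rule 1 enforces acceptance. Solutions are therefore exactly the accepting computations.

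Now let $\kappa=0$, so that the computation is unique, and let $F,G$ be an arc-consistent family. By rule 1, $F=G$, and every window in row 0 has the correct middle entry.

Suppose all windows in row $r$ have correct middle entries. Each is compatible with a window at each adjacent address, so rule 2 and the boundary conditions make all its entries correct. Each window in row $r+1$ is compatible with a window for the same cell in row $r$, so rule 3 makes its middle entry correct.

By induction, every window in the family is correct. Since $F(N-1,0)$ is non-empty, rule 1 shows that the machine accepts. □
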